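# Closed-Loop Nash Equilibria in Price-Coordinated Battery Charging: Sharp Mean Field Rates and Airy Fluctuations at Tariff Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $N$-agent game behind the battery charging Mean Field Game (MFG) of Al Dandachly, Gao and Malhamé, in which the charging power is a noisy state and the ramp rate is the control. The price is any bounded nondecreasing function of the average charging power, and it may jump. The initial states are i.i.d. and sub-Gaussian. Closed-loop Nash equilibria are shown to exist for every $N$. In all of them, including asymmetric and path-dependent ones, the joint law of the fleet approaches in total variation the law produced by a planner. Averaged over agents, the mean square distance to the MFG strategy is $O(N^{-2/3})$. It is $O(N^{-2(1+\theta)/(3+\theta)})$ for $\theta$-Hölder prices, and these exponents are sharp for $0\le\theta<1$. On the set of times when the MFG price lies strictly inside a tariff step, the average power fluctuates at scale $N^{-2/3}$ instead of $N^{-1/2}$. Seen from a uniformly chosen such time, on the time scale $N^{-1/3}$, it converges to a stationary non-Gaussian diffusion given by Airy functions.

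## I. INTRODUCTION

A price that rises with aggregate demand is a standard way to coordinate a fleet of batteries. Block tariffs, congestion surcharges and merit-order supply curves rise in steps. A flexible fleet can remain on such a step for much of the charging period, because it fills the cheap block and stops there. The behavior of the fleet at a price discontinuity is therefore central to valley filling.

MFG theory [2], [3] describes such fleets in the infinite-population limit [4], [5]. Al Dandachly, Gao and Malhamé [1] made the charging power a state variable and proved that the resulting MFG has a unique equilibrium for every continuous increasing price. Their results concern the limit model only. We ask what a finite fleet does when its members observe one another and act strategically.

Convergence rates for closed-loop equilibria are known when the master equation has a smooth solution [6], and the fluctuations are then Gaussian of order $N^{-1/2}$ [7]. Later quantitative results [8]–[10] also need at least Lipschitz couplings. Compactness methods [11], [12] cover continuous couplings but give no rate. Linear-quadratic games coupled nonlinearly through the mean are studied in [13], [14] for the purpose of equilibrium selection, and a linear-quadratic battery game with finitely many agents is solved in [15]. We know of no earlier rate or fluctuation limit for closed-loop equilibria when the price jumps.

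**Contribution**: Throughout, the price is bounded and nondecreasing and the initial states are i.i.d. and sub-Gaussian. First, we prove that closed-loop Nash equilibria exist (Theorem 1). Second, we show that every equilibrium is close to a planner's solution in the *unnormalized* relative entropy of all $N$ trajectories, and we deduce a convergence rate that needs no regularity of the price (Theorem 2). Third, we compute the exact constant in that rate and identify the fluctuations at a tariff step, and likewise at a power-law singularity of a Hölder price (Theorem 3).

The proofs use several known ideas. That independent noises leave most agents with little influence on a common signal goes back to [16], and is used for diffusion games in [11]. The exponential transform in Lemma 2 comes from quadratic backward equations [17]. The use of occupation measures for small-noise tracking follows [18]. The limit process is a two-sided relative of the Ferrari–Spohn diffusion [19]. The main new step is Lemma 2, which bounds market power at a precision finer than the fluctuations themselves.

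**Notation**: For a process $Y$, $\|Y\|^2=\mathbb E\int_0^T|Y|^2dt$. We write $\mathbb E_t$ for conditional expectation given all states up to time $t$, $\mathcal H(\cdot|\cdot)$ for relative entropy, $|z|_Q^2=z^\top Qz$, and $y_\pm=\max(\pm y,0)$. The parabolic Sobolev spaces are $W^{1,2}_{k,\rm loc}$. A constant $C$ depends only on the model data, and never on $N$, the agent or the equilibrium. Further dependence is shown by a subscript.

## II. Model and Problem Formulation

Following [1], agent $i\in\{1,\dots,N\}$ has state $x_i=(x_{1,i},x_{2,i})^\top$, consisting of its state of charge and its charging power, and chooses a ramp rate $u_i\in\mathbb R$:

$$dx_i=(Ax_i+Bu_i+f(t))\,dt+\Sigma\,dw_i, \tag{1}$$

$$A=\begin{bmatrix}0&\kappa\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad f=\begin{bmatrix}-b\\0\end{bmatrix},\quad \Sigma=\begin{bmatrix}\sigma_1&0\\0&\sigma\end{bmatrix}.$$

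Here $\kappa,\sigma_1,\sigma>0$, and the $w_i=(w_{1,i},w_{2,i})^\top$ are independent Brownian motions, independent of the initial states.

### A. Costs and Price

Let $\bar x^N=\frac1N\sum_ix_i$ and $p^N(t)=\alpha(\bar x_2^N(t)-r_g(t))$. For $Q,Q_T\ge0$ and $R>0$, agent $i$ minimizes

$$J_i=\mathbb E\Big[\int_0^T\Big(\tfrac12|x_i-r_x|_Q^2+p^Nx_{2,i}+\tfrac R2u_i^2\Big)dt+\tfrac12|x_i(T)-r_x(T)|_{Q_T}^2\Big].$$

**Assumption 1.** The functions $b,r_x,r_g$ are bounded and Borel. The initial states are i.i.d., and $\mathbb E\exp(c_0|x_i(0)|^2)<\infty$ for some $c_0\in(0,1]$.

**Assumption 2.** The function $\alpha:\mathbb R\to\mathbb R$ is bounded and nondecreasing.

Both assumptions hold throughout. The primitive $\Phi(d)=\int_0^d\alpha$ is convex and Lipschitz, with $\partial\Phi(d)=[\alpha(d-),\alpha(d+)]$.

Let $\gamma^0(t,z)=-R^{-1}B^\top(P(t)z+s^0(t))$ be the optimal feedback when the price is zero. Here $s^0$ is bounded and

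$$-\dot P=A^\top P+PA-PBR^{-1}B^\top P+Q,\qquad P(T)=Q_T.$$

Put $A_{\rm cl}=A-BR^{-1}B^\top P$, $f_0=f-BR^{-1}B^\top s^0$ and $v_i=u_i-\gamma^0(t,x_i)$. Completing the square gives

$$dx_i=(A_{\rm cl}x_i+Bv_i+f_0)\,dt+\Sigma\,dw_i, \tag{2}$$

$$J_i=J^0+\mathbb E\int_0^T\Big(\tfrac R2v_i^2+p^Nx_{2,i}\Big)dt, \tag{3}$$

where $J^0$ is a constant. Formula (3) holds when $\|u_i\|<\infty$, or equivalently $\|v_i\|<\infty$. Otherwise $J_i=+\infty$.

### B. Closed-Loop Strategies

A *strategy* is a progressively measurable function of the paths of all $N$ states. A profile of strategies is *well posed* if (1) has a weak solution with $\sum_i\int_0^Tu_i^2dt<\infty$ almost surely.

We use the following standard consequences of Girsanov's theorem [20, Ch. III]. The law of a well-posed profile is unique, and is absolutely continuous with respect to the law obtained when all $v_i=0$. Profiles that agree up to a stopping time have laws that agree up to that time. In the completed state filtration, every local martingale is its initial value plus a stochastic integral against $w_1,\dots,w_N$.

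**Definition 1.** A profile is *admissible* if it is well posed, has $\|u_i\|<\infty$ for all $i$, and remains well posed when any one agent switches to $\gamma^0$ at a stopping time. A *closed-loop Nash equilibrium* is an admissible profile from which no agent can lower its cost by a well-posed unilateral deviation.

**Remark 1.** Every profile of linear growth in the state paths is admissible, whatever its growth constants. Theorems 2 and 3 use only two kinds of deviation: switching to $\gamma^0$, and adding a bounded term. They therefore also hold for equilibria within the class of linear-growth strategies.

### C. The Limit Game

Let $\Psi(s,t)$ be the transition matrix of $A_{\rm cl}$. For a bounded progressive price process $p$, define

$$\eta[p](t)=\mathbb E_t\int_t^T\Psi(s,t)^\top B\,p(s)\,ds .$$

Suppose two controls $v,v'$ drive (2) with the same noise and initial state, producing $X,X'$. Variation of constants gives

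$$\mathbb E\int_0^Tp\,(X_2'-X_2)\,dt=\mathbb E\int_0^T\eta_2[p]\,(v'-v)\,dt. \tag{4}$$

An agent who takes $p$ as given therefore chooses $v=-\eta_2[p]/R$.

An *MFG equilibrium* consists of a deterministic price $p^\star$, the response $v^\star=-\eta_2[p^\star]/R$ and the resulting mean state $\bar x^\star$, subject to

$$p^\star(t)\in\partial\Phi(d^\star(t))\ \text{ for a.e. }t,\qquad d^\star=\bar x_2^\star-r_g .$$

The MFG strategy is $\gamma^\star=\gamma^0+v^\star$. For continuous $\alpha$ this is the equilibrium of [1], and the convexity argument of [1] carries over to jumps.

**Proposition 1.** *There is exactly one MFG equilibrium, up to null sets of times.*

*Proof.* For $v\in L^2(0,T)$, let $\bar x^v$ be the mean of the solution of (2). The functional

$$I(v)=\int_0^T\Big(\tfrac R2v^2+\Phi(\bar x_2^v-r_g)\Big)dt$$

is continuous and strongly convex. By (4), its subgradients are the functions $Rv+\eta_2[p]$ with $p\in\partial\Phi(\bar x^v_2-r_g)$ a.e. Thus $v^\star$ is an equilibrium response exactly when it is the unique minimizer of $I$.

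The function $\eta^\star=\eta[p^\star]$ solves $-\dot\eta^\star=A_{\rm cl}^\top\eta^\star+Bp^\star$ with $\eta^\star(T)=0$. Given $\eta_2^\star=-Rv^\star$, the first row determines $\eta_1^\star$, and the second determines $p^\star$. ∎

## III. Closed-Loop Nash Equilibria

### A. Existence

We use the following case of [21, Thm. 2.5 and Prop. 2.11], which builds on [22].

*Hölder estimate.* Let $M$ be a constant positive definite matrix. For each $n$, let $G^n$ be a bounded classical solution, with bounded gradient, of a system

$$\partial_tG_i+\tfrac12\operatorname{tr}(M\nabla^2G_i)+l^n\cdot\nabla G_i+q_i^n=0,\qquad G_i(T,\cdot)=0,$$

where $l^n,q^n$ are continuous functions of $(t,x,\nabla G)$. Suppose that on every ball there is a constant $c$, independent of $n$, such that

$$|G^n|\le c,\qquad |l^n|\le c(1+|\nabla G|),\qquad |q_i^n|\le c(1+|\nabla G_i|^2).$$

Then $(G^n)$ is bounded in a Hölder space on the product of $[0,T]$ with any ball.

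**Theorem 1 (Existence).** *Under Assumptions 1 and 2, a closed-loop Nash equilibrium in Markov strategies exists for every $N$.*

*Proof.* Fix $N$. Let $\mathcal L$ be the generator of the system (2) on $\mathbb R^{2N}$ with all $v_j=0$. Write $\partial_j=\partial/\partial x_{2,j}$ and $F_i(t,x)=\alpha(\bar x_2^N-r_g(t))x_{2,i}$. The Nash system is

$$\partial_tG_i+\mathcal LG_i+\sum_jv_j\partial_jG_i+\tfrac R2v_i^2+F_i=0,\quad v_j=-\frac{\partial_jG_j}R,\quad G_i(T,\cdot)=0. \tag{5}$$

*Step 1: approximation.* Project each $v_j$ onto $[-n,n]$. Truncate and mollify $F_i$ and the drift of $x_i$ in $\mathcal L$. Do this so that they converge a.e., both remain bounded by $C(1+|x_i|)$, and the drift depends only on $(t,x_i)$.

The nonlinearity is now locally Lipschitz and of linear growth in $\nabla G$. Duhamel's formula and the gradient bound for the heat semigroup give a global bounded classical solution $G^n$ with bounded gradient.

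By verification, $G_i^n$ is the value of agent $i$'s problem when the other feedbacks are fixed. In that problem,

$$\mathbb E\sup_s|x_i(s)|\le C\Big(1+|x_i|+\mathbb E\int|v_i|\,ds\Big).$$

Using $v_i=0$ for the upper bound and Young's inequality for the lower bound yields

$$|G_i^n(t,x)|\le C(1+|x_i|). \tag{6}$$

*Step 2: compactness.* By (6), the Hölder estimate applies. We claim that the gradients are also locally bounded, uniformly in $n$. Extend $G^n$ by zero for $t>T$. Suppose that the maximum of $(k-|x|)|\nabla G^n|$ over $|x|\le k$ tends to infinity along a subsequence. Let it be attained at $(t_n,x^n)$, put $g_n=|\nabla G^n(t_n,x^n)|$, and consider

$$G^n(t_n+s/g_n^2,\ x^n+y/g_n)-G^n(t_n,x^n),\qquad 0\le s\le1,\ |y|\le1 .$$

For large $n$ these functions have gradient at most $2$, so they solve a backward heat equation with bounded source. They tend to zero uniformly by the Hölder estimate. Interior estimates then force their gradients at the origin to tend to zero. These gradients have norm one, which proves the claim.

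Linear parabolic estimates now bound $G^n$ in $W^{1,2}_{k,\rm loc}$ for every finite $k$. A subsequence converges locally uniformly, together with its gradients, to a strong solution $G$ of (5) that satisfies (6). The feedbacks $v_j$ are locally bounded.

*Step 3: verification.* Let $T_k$ be the exit time from the ball of radius $k$, capped at $T$. Suppose that, up to $T_k$, agent $i$ uses a square-integrable $v_i'$ and the others use their feedbacks. The Itô–Krylov formula [23] gives

$$\mathbb E\Big[G_i(T_k,x(T_k))+\int_0^{T_k}\!\big(\tfrac R2v_i'^2+F_i\big)dt\Big]=\mathbb EG_i(0,x(0))+\tfrac R2\mathbb E\int_0^{T_k}\!(v_i'-v_i)^2dt. \tag{7}$$

Take first $v_i'=v_i$. By (6) and Young's inequality, $\mathbb E\int_0^{T_k}v_i^2dt\le C$. Hence $\mathbb P(T_k<T)\le C_N/k^2$. The profile is therefore well posed, with finite energy. Denote its law by $\mathbb P$.

Next take $v_i'=v_i\mathbf 1_{t<\varsigma}$ for a stopping time $\varsigma$, and let $\mathbb P_k'$ be the resulting law up to $T_k$. It agrees with $\mathbb P$ before $\varsigma$, so the energy of $v_i'$ is bounded uniformly in $k$. By (6), the last term of (7) is bounded too. That term equals $R\sigma^2$ times the entropy of $\mathbb P_k'$ relative to $\mathbb P$ up to $T_k$. The entropy inequality gives

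$$\mathbb P_k'(T_k<T)\le\frac{C}{\log(1/\mathbb P(T_k<T))}\longrightarrow0 .$$

So the profile is admissible.

Finally, for any well-posed deviation of finite energy, let $k\to\infty$ in (7). The term $\mathbb EG_i(T_k,x(T_k))$ tends to zero by (6) and dominated convergence. By (3), the deviation does not lower $J_i$. ∎

### B. Every Equilibrium Is Nearly Price-Taking

Fix an arbitrary closed-loop Nash equilibrium, with law $\mathbb P^N$. Define the cost-to-go and its martingale by

$$G_i(t)=\mathbb E_t\int_t^T\Big(\tfrac R2v_i^2+p^Nx_{2,i}\Big)ds,\qquad M_i(t)=G_i(t)+\int_0^t\Big(\tfrac R2v_i^2+p^Nx_{2,i}\Big)ds .$$

Let $Z_i$ be the coefficient of $dw_{2,i}$ in $dM_i$.

**Lemma 1 (Necessary Conditions).** *We have $G_i(t)\le C(1+|x_i(t)|)$ for all $t$, and $Z_i=-R\sigma v_i$ a.e.*

*Proof.* Let $E$ be an event determined by time $t$, and let agent $i$ switch to $\gamma^0$ at time $t$ on $E$. The price is bounded, so its conditional remaining cost in (3) is at most $C(1+|x_i(t)|)$, however the others react. The Nash property gives $\mathbb E[\mathbf 1_EG_i(t)]\le C\,\mathbb E[\mathbf 1_E(1+|x_i(t)|)]$. Since $E$ is arbitrary and the paths are continuous, the first claim follows.

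Let $h=\operatorname{sign}(Z_i+R\sigma v_i)$ and $H=\int_0^\cdot h\,dw_{2,i}$, with $h$ set to zero once $|H|$ or $\langle M_i\rangle$ reaches $k$. For $|\varepsilon|<1/(2k)$, Girsanov's theorem shows that $(1+\varepsilon H(T))\mathbb P^N$ is the law obtained when agent $i$ adds $\varepsilon\sigma h/(1+\varepsilon H)$ to its strategy. Its cost is then

$$J^0+\mathbb E\Big[(1+\varepsilon H(T))\int_0^T\Big(\tfrac R2\Big(v_i+\frac{\varepsilon\sigma h}{1+\varepsilon H}\Big)^2+p^Nx_{2,i}\Big)dt\Big].$$

The derivative at $\varepsilon=0$ must vanish, so

$$0=\mathbb E[H(T)M_i(T)]+R\sigma\,\mathbb E\int_0^Thv_i\,dt=\mathbb E\int_0^Th\,(Z_i+R\sigma v_i)\,dt .$$

Letting $k\to\infty$ proves the second claim. ∎

Let $\eta=\eta[p^N]$. The bounded process $\hat v=-\eta_2/R$ is the response of a price-taker to the random equilibrium price. We measure market power by

$$m_i=v_i-\hat v,\qquad \Gamma_N=\sum_{i=1}^N\|m_i\|^2 .$$

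Write $K_N$ for any quantity of the form $C\exp(C\sqrt{\log N})$.

**Lemma 2 (Total Market Power).** *Every closed-loop Nash equilibrium satisfies*

$$\Gamma_N\le C/N+K_N\|\hat v-v^\star\| .$$

*Proof.* *Step 1: the regret process.* For some $2\times2$ matrix processes $z_j$,

$$d\eta=-(A_{\rm cl}^\top\eta+Bp^N)\,dt+\sum_jz_j\,dw_j. \tag{8}$$

Since $\eta$ and its drift are bounded, $\mathbb E_t\int_t^T\sum_j|z_j|^2ds\le C$. The processes

$$\phi_0(t)=\mathbb E_t\int_t^T\Big(\eta^\top f_0-\tfrac R2\hat v^2\Big)ds,\qquad \phi_i(t)=\mathbb E_t\int_t^T\operatorname{tr}(\Sigma z_i)\,ds$$

are therefore bounded. Let $\xi_i$ and $\zeta_i$ be the coefficients of $dw_{2,i}$ in $d\phi_0$ and $d\phi_i$, respectively. The Itô isometry gives $\|\zeta_i\|\le C\|z_i\|$.

By (2) and (8),

$$d(\eta^\top x_i)=\big(-p^Nx_{2,i}+\eta_2v_i+\eta^\top f_0+\operatorname{tr}(\Sigma z_i)\big)dt+\eta^\top\Sigma\,dw_i+\sum_jx_i^\top z_j\,dw_j .$$

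Set $\rho_i=G_i-\eta^\top x_i-\phi_0-\phi_i$. Lemma 1 and $\eta_2=-R\hat v$ give $\rho_i\le C(1+|x_i|)$, $\rho_i(T)=0$, and

$$d\rho_i=-\tfrac R2m_i^2\,dt-(R\sigma m_i+g_i)\,dw_{2,i}+dM_i^\perp,\qquad g_i=x_i^\top z_iB+\xi_i+\zeta_i, \tag{9}$$

where $M_i^\perp$ is orthogonal to $w_{2,i}$. The local martingale in (9) is a true martingale, because $M_i$ is one and $\sup_t|x_i|$ is square integrable. Hence

$$\tfrac R2\|m_i\|^2=\mathbb E\rho_i(0). \tag{10}$$

*Step 2: a barrier.* The regret need not be bounded above, so we subtract

$$\omega(t,z)=N^{-2}\exp\big(c(t)(1+|z|^2)\big),\qquad c(t)=c_0e^{-\ell t}.$$

Since $c\le1$ and $\hat v$ is bounded,

$$\partial_t\omega+(A_{\rm cl}z+B\hat v+f_0)\cdot\nabla\omega+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2\omega)\le(C-\ell)\,c(t)(1+|z|^2)\,\omega .$$

Fix $\ell$, independent of $N$, so that the right side is nonpositive. Put $\tilde\rho=\rho_i-\omega(t,x_i)$ and $\tilde m=m_i+R^{-1}\partial_{z_2}\omega(t,x_i)$. The drift of $\tilde\rho$ is at least

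$$-\tfrac R2m_i^2-m_i\,\partial_{z_2}\omega\ \ge\ -\tfrac R2\tilde m^2,$$

and its $dw_{2,i}$ coefficient is $-(R\sigma\tilde m+g_i)$. With $\lambda=2/(R\sigma^2)$, the drift of $e^{\lambda\tilde\rho}$ is therefore at least

$$e^{\lambda\tilde\rho}\Big(-\frac{\lambda R}2\tilde m^2+\frac{\lambda^2}2(R\sigma\tilde m+g_i)^2\Big)\ \ge\ -\frac{\lambda^2}2e^{\lambda\tilde\rho}g_i^2. \tag{11}$$

Here we used $(x+y)^2\ge x^2/2-y^2$. Moreover,

$$(1+|x_i|^2)e^{\lambda\tilde\rho}\le\sup_{r\ge0}\,(1+r^2)\exp\Big(\lambda C(1+r)-\lambda N^{-2}e^{c(T)r^2}\Big)\le K_N. \tag{12}$$

The last bound is immediate when $c(T)r^2\le4\log N$. For larger $r$, use $N^{-2}e^{c(T)r^2}\ge e^{c(T)r^2/2}$.

By (11) and (12), $e^{\lambda\tilde\rho}+\frac{\lambda^2}2\int_0^\cdot e^{\lambda\tilde\rho}g_i^2dt$ is a local submartingale dominated by an integrable variable. Since $\tilde\rho(T)\le0$,

$$\lambda\,\mathbb E\tilde\rho(0)\le\mathbb Ee^{\lambda\tilde\rho(0)}-1\le K_N\big(\|z_i\|^2+\|\xi_i\|^2\big).$$

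Assumption 1 gives $\mathbb E\,\omega(0,x_i(0))\le CN^{-2}$. Summing (10) over $i$, we obtain

$$\Gamma_N\le C/N+K_N\sum_i\big(\|z_i\|^2+\|\xi_i\|^2\big). \tag{13}$$

*Step 3: summing the influences.* The sum in (13) is at most the expected quadratic variation of the two common processes $\eta$ and $\phi_0$. Let $\tilde\eta=\eta-\eta^\star$, which is bounded and vanishes at $T$. Itô's formula for $|\tilde\eta|^2$ gives

$$\sum_i\|z_i\|^2\le2\,\mathbb E\int_0^T\tilde\eta^\top\big(A_{\rm cl}^\top\tilde\eta+B(p^N-p^\star)\big)dt\le C\|\tilde\eta\| .$$

Since $\eta^\star$ is deterministic,

$$\sum_i\|\xi_i\|^2\le\operatorname{Var}\int_0^T\Big(\eta^\top f_0-\frac{\eta_2^2}{2R}\Big)dt\le C\|\tilde\eta\|^2\le C\|\tilde\eta\| .$$

Finally, the first row of (8) gives $\tilde\eta_1(t)=\mathbb E_t\int_t^T(A_{\rm cl})_{21}\tilde\eta_2\,ds$. Hence $\|\tilde\eta\|\le C\|\tilde\eta_2\|=CR\|\hat v-v^\star\|$. ∎

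### C. Comparison with a Planner and the Convergence Rate

Let $\bar w=N^{-1/2}\sum_iw_i$. For a square-integrable progressive process $v$ on the equilibrium probability space, define

$$dX^v=(A_{\rm cl}X^v+Bv+f_0)\,dt+N^{-1/2}\Sigma\,d\bar w,\qquad X^v(0)=\bar x^N(0),$$

$$I_N(v)=\mathbb E\int_0^T\Big(\tfrac R2v^2+\Phi(X_2^v-r_g)\Big)dt .$$

Minimizing $I_N$ is the problem of a planner who bears the agents' average private cost together with the supply cost $\Phi$. Write $\bar v$ and $\bar m$ for the averages of the $v_i$ and $m_i$. Then $X^{\bar v}=\bar x^N$.

The planner's value function $W_N$ solves an equation in two space variables:

$$\partial_tW+(A_{\rm cl}z+f_0)\cdot\nabla W+\frac{\operatorname{tr}(\Sigma\Sigma^\top\nabla^2W)}{2N}-\frac{(\partial_{z_2}W)^2}{2R}+\Phi(z_2-r_g)=0,\quad W(T,\cdot)=0.$$

To see this, restrict the control to $[-n,n]$. The Bellman equation is then uniformly parabolic with a Lipschitz nonlinearity, and the value function solves it in $W^{1,2}_{k,\rm loc}$ for all finite $k$. The dynamics are affine and $\Phi$ is Lipschitz, so the gradient is bounded independently of $n$. The restriction is thus inactive for large $n$.

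Put $\nu_N=-\partial_{z_2}W_N/R$. This feedback is bounded, so the closed-loop equation for $X$ has a strong solution [24]. The Itô–Krylov formula then gives

$$I_N(v)-\min I_N=\tfrac R2\|v-\nu_N(\cdot,X^v)\|^2. \tag{14}$$

Let $\hat{\mathbb P}^N$ be the law of the fleet when every agent uses $u_i=\gamma^0(t,x_i)+\nu_N(t,\bar x^N)$.

**Lemma 3 (Near Optimality).** *In every equilibrium, $I_N(\bar v)\le\min I_N+\frac R2\|\bar m\|^2$.*

*Proof.* We have $p^N\in\partial\Phi(\bar x^N_2-r_g)$. For any $v$, convexity and (4) give

$$I_N(v)-I_N(\bar v)\ge\tfrac R2\|v-\bar v\|^2+R\,\mathbb E\int_0^T(\bar v-\hat v)(v-\bar v)\,dt\ge-\tfrac R2\|\bar m\|^2.\qquad∎$$

We now center the planner's problem at the MFG equilibrium. Put $\tilde X=X^v-\bar x^\star$ and

$$D_t(y)=\Phi(d^\star(t)+y)-\Phi(d^\star(t))-p^\star(t)y\ \ge0 .$$

Applying (4) to the means shows that $\mathbb E\int p^\star\tilde X_2\,dt=-R\,\mathbb E\int v^\star(v-v^\star)\,dt$. Therefore

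$$\mathcal E_N(v):=I_N(v)-I(v^\star)=\tfrac R2\|v-v^\star\|^2+\mathbb E\int_0^TD_t(\tilde X_2)\,dt. \tag{15}$$

We may equally use $\tilde u=v-v^\star-R^{-1}B^\top P\tilde X$ as the control. Then $d\tilde X=(A\tilde X+B\tilde u)dt+N^{-1/2}\Sigma\,d\bar w$, and Itô's formula for $\frac12\tilde X^\top P\tilde X$ gives

$$\tfrac R2\|v-v^\star\|^2=\tfrac R2\|\tilde u\|^2+\mathcal Q-\frac{c_1}N,\qquad \mathcal Q=\tfrac12\mathbb E\Big[\int_0^T|\tilde X|_Q^2dt+|\tilde X(T)|_{Q_T}^2\Big]. \tag{16}$$

The constant $c_1\ge0$ depends on neither $v$ nor $N$.

**Assumption 3.** For some $\theta\in[0,1]$ and $L<\infty$, we have $|\alpha(d)-\alpha(d')|\le L|d-d'|^\theta$ whenever $d\ne d'$.

*With $\theta=0$ this follows from Assumption 2.* It implies $D_t(y)\le L|y|^{1+\theta}$. Define a space scale and a time scale by

$$\delta=N^{-2/(3+\theta)},\qquad \tau=N\delta^2=N^{-(1-\theta)/(3+\theta)} .$$

They satisfy $(\delta/\tau)^2=\delta^{1+\theta}\ge1/N$. We measure the distance to the MFG strategy by

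$$\Delta_N=\frac1N\sum_{i=1}^N\mathbb E\int_0^T|u_i(t)-\gamma^\star(t,x_i(t))|^2dt .$$

**Theorem 2 (Convergence of All Equilibria).** *Under Assumptions 1 and 2, every closed-loop Nash equilibrium satisfies*

$$\mathcal H(\mathbb P^N\,|\,\hat{\mathbb P}^N)\le CN^{-1/3}e^{C\sqrt{\log N}},\qquad \Delta_N\le CN^{-2/3}.$$

*In particular, the total variation distance between $\mathbb P^N$ and $\hat{\mathbb P}^N$ tends to zero, uniformly over equilibria. If Assumption 3 also holds, then*

$$\Delta_N\le CN^{-2(1+\theta)/(3+\theta)} .$$

*Proof.* Test the planner's problem with $\tilde u=-\tilde X_2/\tau$. Then $\tilde X_2$ is an Ornstein–Uhlenbeck process, and

$$\mathbb E\tilde X_2(t)^2\le CN^{-1}(e^{-2t/\tau}+\tau).$$

Hence $\|\tilde X_2\|\le C\delta$, $\|\tilde u\|\le C\delta/\tau$ and $\mathcal Q\le C/N$. By (15) and (16), $\min\mathcal E_N\le C\delta^{1+\theta}$. Lemma 3 and $\|\bar m\|^2\le\Gamma_N/N$ now give

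$$\|\bar v-v^\star\|^2\le C\delta^{1+\theta}+\Gamma_N/N. \tag{17}$$

Since $\hat v$ and $v^\star$ are bounded, Lemma 2 gives $\Gamma_N\le K_N$. Then (17) with $\theta=0$ yields

$$\|\hat v-v^\star\|\le\|\bar v-v^\star\|+\|\bar m\|\le CN^{-1/3}.$$

A second use of Lemma 2 gives

$$\Gamma_N\le K_NN^{-1/3}\longrightarrow0. \tag{18}$$

By Girsanov's theorem, (14) and Lemma 3,

$$2\sigma^2\mathcal H(\mathbb P^N|\hat{\mathbb P}^N)=\sum_i\|m_i-\bar m\|^2+N\|\bar v-\nu_N(\cdot,\bar x^N)\|^2\le\Gamma_N .$$

This proves the entropy bound, and Pinsker's inequality gives the statement on total variation. Finally,

$$\Delta_N=\|\bar v-v^\star\|^2+\frac1N\sum_i\|m_i-\bar m\|^2=\|\bar v-v^\star\|^2+o(1/N), \tag{19}$$

so (17) gives both bounds on $\Delta_N$. ∎

**Remark 2.** Convergence depends on the power being a noisy state. Suppose instead that each agent directly chooses its power $y_i$ and pays $\frac12(y_i-2)^2+2y_i\mathbf 1_{\{\bar y>1\}}$, where $\bar y$ is the average. Every allocation in $[0,2]^N$ with $\bar y=1$ is then a Nash equilibrium. Indeed, the current cost is at most $2$, lowering $y_i$ raises it, and raising $y_i$ makes it at least $2$. These equilibria need not approach the mean field solution $y_i\equiv1$.

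## IV. Step and Power-Law Pricing

From now on $\theta<1$. Thus $\tau\to0$ and $1/N=o(\delta^{1+\theta})$.

**Assumption 4.** For a.e. $t$, the following two limits exist:

$$a_\pm(t)=\lim_{y\downarrow0}\ \pm\,y^{-\theta}\big(\alpha(d^\star(t)\pm y)-p^\star(t)\big).$$

*With $\theta=0$ this also follows from Assumption 2.* In that case $a_+$ and $a_-$ are the distances from the MFG price to the top and the bottom of the step. Write $a=(a_+,a_-)\in[0,L]^2$, and define the *pinned set*

$$S=\{t\in[0,T]:a_+(t)\,a_-(t)>0\}.$$

Put

$$V_a(y)=\frac{a_+y_+^{1+\theta}+a_-y_-^{1+\theta}}{1+\theta},\qquad V^N(t,y)=\delta^{-1-\theta}D_t(\delta y).$$

Then $0\le V^N\le L|y|^{1+\theta}$, and for a.e. $t$ we have $V^N(t,\cdot)\to V_{a(t)}$ locally uniformly.

### A. The Local Problem

Define

$$\Lambda(a)=\inf\Big\{\int_{\mathbb R}\Big(\frac{R\sigma^4}2\chi'^2+V_a\chi^2\Big)dy\ :\ \chi\in H^1(\mathbb R),\ \int\chi^2dy=1\Big\}. \tag{20}$$

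This function is nondecreasing in each coordinate and upper semicontinuous. It vanishes when $a_+a_-=0$, since $\chi$ can then be spread over a half-line on which $V_a=0$.

When $a_+a_->0$, the potential is confining, and (20) has a unique nonnegative minimizer $\psi_a$. It is positive, of class $C^2$, and solves

$$-\tfrac{R\sigma^4}2\psi_a''+V_a\psi_a=\Lambda(a)\psi_a .$$

The ground state of a convex potential is log-concave [25]. Hence $\beta_a=\sigma^2\psi_a'/\psi_a$ is nonincreasing. The diffusion

$$d\mathcal Y=\beta_a(\mathcal Y)\,ds+\sigma\,dw \tag{21}$$

has invariant density $\psi_a^2$.

**Lemma 4 (Ground State Drift).** *The map $(a,y)\mapsto\beta_a(y)$ is continuous on $(0,\infty)^2\times\mathbb R$. For some $c_a,C_a>0$,*

$$\beta_a(y)^2\le C_a(1+|y|^{1+\theta}),\qquad y\beta_a(y)\le C_a-c_a|y|^{(3+\theta)/2}.$$

*Moreover, $\frac R2\int\beta_a^2\psi_a^2\,dy=\frac{1+\theta}{3+\theta}\Lambda(a)$.*

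*Proof.* If $a_n\to a$, the functions $\psi_{a_n}$ are bounded in $H^1$ and have uniformly small $L^2$ tails. Every limit point minimizes (20), so it equals $\psi_a$. The eigenvalue equation upgrades the convergence to $C^1_{\rm loc}$, which proves continuity.

The same equation can be written as

$$\tfrac{R\sigma^2}2\beta_a'+\tfrac R2\beta_a^2=V_a-\Lambda(a).$$

Since $\beta_a'\le0$, we have $\frac R2\beta_a^2\ge V_a-\Lambda(a)$. Since $\psi_a\in L^2$, we have $y\beta_a(y)<0$ for large $|y|$. These two facts give the second inequality.

For the first, suppose that $|\beta_a(y)|>2\sigma^2$ and $\beta_a(y)^2\ge\frac4R\max_{[y-1,y+1]}V_a$. Move to the right of $y$ if $\beta_a(y)<0$, and to the left otherwise. In that direction $g=|\beta_a|$ increases and satisfies $g'\ge g^2/(2\sigma^2)$ over a unit distance. It would blow up within that distance, which is impossible.

The last identity expresses the stationarity of (20) at $r=1$ along the family $\sqrt r\,\psi_a(r\,\cdot)$. ∎

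### B. Occupation Measures

For any planner's control, put $Y=\tilde X_2/\delta$ and $U=\tau\tilde u/\delta$. Then

$$\tau\,dY=U\,dt+\sigma\sqrt\tau\,d\bar w_2,\qquad \tau\,\mathbb EY(0)^2=\operatorname{Var}x_{2,1}(0), \tag{22}$$

and (15)–(16) become

$$\delta^{-1-\theta}\mathcal E_N(v)=\tfrac R2\|U\|^2+\mathbb E\int_0^TV^N(t,Y)\,dt+\delta^{-1-\theta}\mathcal Q-o(1). \tag{23}$$

The $o(1)$ term does not depend on the control.

**Lemma 5 (Limit Occupation Measures).** *Let $(Y_N,U_N)$ satisfy (22), with $\sup_N\|U_N\|<\infty$. Let $E\subset[0,T]$ be Borel, and suppose that*

$$\mathbf 1_E(t)\,\mathbb P\big(Y_N(t)\in dy,\,U_N(t)\in du\big)\,dt\ \longrightarrow\ \mathbf 1_E(t)\,\mu_t(dy,du)\,dt$$

*weakly. For a.e. $t\in E$, the $y$-marginal of $\mu_t$ has a density $\chi_t^2$ with $0\le\chi_t\in H^1$. If $\bar u_t(y)$ is the conditional mean of $u$ given $y$, then $\sigma^2\chi_t'=\bar u_t\chi_t$. Consequently, for every $a$,*

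$$\int\Big(\tfrac R2u^2+V_a\Big)d\mu_t=\tfrac R2\int(u-\bar u_t(y))^2d\mu_t+\int\Big(\tfrac{R\sigma^4}2\chi_t'^2+V_a\chi_t^2\Big)dy\ \ge\Lambda(a). \tag{24}$$

*Proof.* The time marginal is fixed. The convergence therefore extends to bounded test functions that are measurable in $t$ and continuous in $(y,u)$.

Let $F$ satisfy $F'\in C_c^\infty(\mathbb R)$. By (22),

$$\mathbb E\Big[U_NF'(Y_N)+\tfrac{\sigma^2}2F''(Y_N)\Big]=\tau\frac d{dt}\mathbb EF(Y_N).$$

The left side is bounded in $L^2(0,T)$, and the right side tends to zero in distributions. Both thus tend to zero weakly in $L^2$. By uniform integrability of $U_N$,

$$\int\Big(uF'+\tfrac{\sigma^2}2F''\Big)d\mu_t=0\quad\text{for a.e. }t\in E .$$

Use a countable dense family of such $F$. For a.e. $t$, the $y$-marginal $n_t$ then satisfies $\frac{\sigma^2}2n_t'=\bar u_tn_t$ in distributions. The right side is a finite measure, so $n_t$ has a density. The same equation then shows that this density lies in $W^{1,1}$. Its Fisher information is $4\sigma^{-4}\int\bar u_t^2n_t\,dy<\infty$. Hence $\chi_t=\sqrt{n_t}$ lies in $H^1$ and satisfies the stated equation, from which (24) follows. ∎

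### C. The Limit Theorem

**Theorem 3 (Exact Rate and Fluctuations).** *Let Assumptions 1–4 hold with $\theta\in[0,1)$. For $\theta=0$, only Assumptions 1 and 2 are needed. Take any sequence of closed-loop Nash equilibria.*

*(i) We have*

$$\lim_{N\to\infty}N^{2(1+\theta)/(3+\theta)}\Delta_N=\frac{2(1+\theta)}{(3+\theta)R}\int_S\Lambda(a(t))\,dt .$$

*The limit is positive exactly when $S$ has positive measure.*

*(ii) Suppose that $S$ has positive measure. Let $t^*$ be uniform on $S$ and independent of the game, and set*

$$\mathcal Y_N(s)=N^{2/(3+\theta)}\big(\bar x_2^N-\bar x_2^\star\big)\Big(\big(t^*+sN^{-(1-\theta)/(3+\theta)}\big)\wedge T\Big),\qquad s\ge0 .$$

*Then $(t^*,\mathcal Y_N)$ converges in law, for the locally uniform topology, to $(t^*,\mathcal Y)$. Given $t^*$, the process $\mathcal Y$ is the stationary diffusion (21) with $a=a(t^*)$.*

*Proof.* Put $\Lambda_*=\int_0^T\Lambda(a(t))dt=\int_S\Lambda(a(t))dt$.

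*Step 1: upper bound for the planner.* Fix $\varepsilon>0$. Choose a Borel function $\hat a$ with finitely many values such that $a_\pm+\varepsilon\le\hat a_\pm\le a_\pm+2\varepsilon$. Use the feedback $U=\beta_{\hat a(t)}(Y)$ in (22). It is locally Lipschitz with at most linear growth, so there is a strong solution. Itô's formula for $Y^2$ and Lemma 4 give

$$\tau\sup_t\mathbb EY(t)^2+\mathbb E\int_0^T|Y|^{(3+\theta)/2}dt\le C_\varepsilon .$$

The first bound says that $\sup_t\mathbb E\tilde X_2^2\le C_\varepsilon/N$, so $\mathcal Q\le C_\varepsilon/N$. Since $(3+\theta)/2>1+\theta$, the second bound makes $U^2$ and $V^N(t,Y)$ uniformly integrable. It also makes the occupation measures on $[0,T]$ tight.

Every limit point is carried by $\{u=\beta_{\hat a(t)}(y)\}$. Lemma 5 then forces $\chi_t=\psi_{\hat a(t)}$. By (23) and $V_a\le V_{\hat a}$,

$$\limsup_N\delta^{-1-\theta}\min\mathcal E_N\le\int_0^T\!\!\int\Big(\tfrac R2\beta_{\hat a}^2+V_a\Big)\psi_{\hat a}^2\,dy\,dt\le\int_0^T\Lambda(\hat a(t))\,dt .$$

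As $\varepsilon\downarrow0$, the right side tends to $\Lambda_*$, by monotonicity and upper semicontinuity of $\Lambda$. Lemma 3 and (18) transfer this bound to the equilibria:

$$\limsup_N\delta^{-1-\theta}\mathcal E_N(\bar v)\le\Lambda_*. \tag{25}$$

*Step 2: lower bound and identification.* Now let $(Y_N,U_N)$ correspond to the equilibrium control $\bar v$. By (23) and (25), both $\|U_N\|$ and $\mathbb E\int V^N(t,Y_N)dt$ are bounded.

By convexity, $V^N(t,y)\ge c_N(t)|y|$ for $|y|\ge1$, where $c_N(t)=\min_\pm V^N(t,\pm1)$. For $k\ge1$ it follows that

$$\int_S\mathbb P(|Y_N(t)|>k)\,dt\le\big|\{t\in S:c_N(t)<k^{-1/2}\}\big|+Ck^{-1/2}.$$

Since $c_N$ has a positive limit on $S$, the occupation measures on $S$ are tight.

Take a convergent subsequence. Truncating the integrands, and using $V^N\to V_{a(t)}$, we get

$$\liminf\tfrac R2\|U_N\|^2\ge\int_S\!\int\tfrac R2u^2\,d\mu_t\,dt,\qquad \liminf\mathbb E\int_0^TV^N(t,Y_N)\,dt\ge\int_S\!\int V_{a(t)}\,d\mu_t\,dt .$$

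By (24), the two right sides add up to at least $\Lambda_*$. Comparing with (23) and (25) has three consequences. Both quantities converge to their lower bounds, $\delta^{-1-\theta}\mathcal Q\to0$, and equality holds in (24) with $a=a(t)$ for a.e. $t\in S$.

Equality in (24) means that

$$\mu_t\ \text{ is the law of }\ (y,\beta_{a(t)}(y))\ \text{ when }y\text{ has density }\psi_{a(t)}^2. \tag{26}$$

The limit is unique, so the whole sequence converges. By Lemma 4, $\frac R2\|U_N\|^2\to\frac{1+\theta}{3+\theta}\Lambda_*$. Together with (16) and (19), this proves (i).

*Step 3: convergence of paths.* Continue (22) beyond $T$ with $U_N=0$. On a bounded interval $[0,s_0]$, this changes $\mathcal Y_N$ only with vanishing probability. Then

$$\mathcal Y_N(s)=\mathcal Y_N(0)+\int_0^sU_N(t^*+\tau r)\,dr+\sigma w^N(s),$$

where $w^N$ is a Brownian motion independent of $(t^*,\mathcal Y_N(0))$. By (26), the triple $(t^*,a(t^*),\mathcal Y_N(0))$ converges in law to $(t^*,a(t^*),\mathcal Y(0))$. Also,

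$$\mathbb E\int_0^{s_0}U_N(t^*+\tau r)^2dr\le s_0\|U_N\|^2/|S|,$$

so $\sup_{s\le s_0}|\mathcal Y_N(s)|$ is bounded in probability.

Define

$$\mathcal R_N(s)=U_N(t^*+\tau s)-\beta_{a(t^*)}(\mathcal Y_N(s)).$$

By (26), $U_N(t)-\beta_{a(t)}(Y_N(t))\to0$ in $dt\otimes\mathbb P$ measure over $S$. Fix $s$. The time $t^*+\tau s$ has density at most $1/|S|$. By continuity of translations in $L^1$, it lies in $S$ with probability tending to one, and $a(t^*+\tau s)\to a(t^*)$ in probability. The joint continuity of $\beta$ now gives $\mathcal R_N(s)\to0$ in probability. Since $\int_0^{s_0}\mathcal R_N^2ds$ is bounded in probability, $\int_0^{s_0}|\mathcal R_N|ds\to0$ in probability.

Let $\mathcal Y_N^\circ$ solve (21) with parameter $a(t^*)$, noise $w^N$ and initial value $\mathcal Y_N(0)$. Because $\beta_a$ is nonincreasing,

$$\sup_{s\le s_0}|\mathcal Y_N-\mathcal Y_N^\circ|\le\int_0^{s_0}|\mathcal R_N|\,ds .$$

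The solution of (21) depends continuously on its parameter, initial value and driving path. Hence $(t^*,\mathcal Y_N^\circ)$ converges in law to $(t^*,\mathcal Y)$, which proves (ii). ∎

**Remark 3 (Airy form).** For $\theta=0$, put $k_\pm=(2a_\pm/(R\sigma^4))^{1/3}$. The eigenvalue equation is Airy's equation on each half-line, so

$$\psi_a(y)=c_\pm\operatorname{Ai}\big(k_\pm(|y|-\Lambda(a)/a_\pm)\big)\qquad\text{for }\pm y\ge0 .$$

The numbers $c_\pm$ and $\Lambda(a)$ are fixed by positivity, normalization and $C^1$ matching at zero. If $a_+=a_-$, then $\Lambda(a)=z_0(R\sigma^4a_+^2/2)^{1/3}$, where $-z_0\approx-1.0188$ is the first zero of $\operatorname{Ai}'$.

**Remark 4 (Price switching).** For $\theta=0$, stationarity of (20) under translations gives $\int_0^\infty\psi_a^2\,dy=a_-/(a_++a_-)$. By (ii), the price $p^N(t^*)$ is asymptotically at the top of the step with this conditional probability, and at the bottom otherwise. On $S$, the MFG price is thus only the average of the prices that the fleet sees.

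**Remark 5 (Sharpness).** For $\theta\in[0,1)$, take $\alpha(d)=\operatorname{sign}(d)\min(|d|^\theta,1)$, and let $r_g$ be the mean power under $\gamma^0$. Then $p^\star=d^\star=0$, $a=(1,1)$ and $S=[0,T]$. So none of the exponents for $\Delta_N$ in Theorem 2 with $\theta<1$ can be improved.

## V. Example: Valley Filling Under a Two-Level Tariff

At a tariff step, a pinned set of positive measure needs no fine tuning of the target. Let $Q=0$ and $Q_T=\operatorname{diag}(q,0)$ with $q>0$. Let $r_g$ be constant, and suppose that $\mathbb Ex_{2,i}(0)=r_g-d_0$ with $d_0>0$. The tariff equals $p_-$ for $d\le0$ and $p_+$ for $d>0$, where $p_+-p_->2Rd_0/T^2$.

Put $\pi=\kappa q\,(r_{x,1}(T)-\bar x_1^\star(T))$. Eliminating the costate from the best-response conditions gives

$$R\,\ddot{\bar x}_2^\star=p^\star-\pi,\qquad \dot{\bar x}_2^\star(T)=0 .$$

For $p_-+2Rd_0/T^2<\pi<p_+$, these equations and the price condition are solved by

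$$\bar x_2^\star(t)=r_g-d_0(1-t/t_0)_+^2,\qquad t_0=\sqrt{\frac{2Rd_0}{\pi-p_-}}<T,$$

with $p^\star=p_-$ before $t_0$ and $p^\star=\pi$ afterwards. The definition of $\pi$ is satisfied when

$$r_{x,1}(T)=\frac\pi{\kappa q}+\mathbb Ex_{1,i}(0)+\kappa\Big(r_gT-\frac{d_0t_0}3\Big)-\int_0^Tb\,dt .$$

The right side is continuous and strictly increasing in $\pi$. By Proposition 1, we have therefore found the MFG equilibrium for an open interval of charge targets.

For these targets, $S=[t_0,T]$ up to a null set, and $a=(p_+-\pi,\ \pi-p_-)$ on $S$. Every sequence of closed-loop Nash equilibria satisfies

$$N^{2/3}\Delta_N\longrightarrow\frac{2(T-t_0)}{3R}\,\Lambda(p_+-\pi,\ \pi-p_-).$$

At a uniformly chosen time on the plateau, $N^{2/3}(\bar x_2^N-r_g)$ converges in law to the density $\psi_a^2$ of Remark 3. By contrast, agents who all apply the decentralized law $\gamma^\star$ are independent, and their average misses $r_g$ by an asymptotically Gaussian error of order $N^{-1/2}$. Strategic agents who observe the fleet track the grid target more tightly, by a factor of order $N^{1/6}$.

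## VI. CONCLUSION

For bounded nondecreasing prices and i.i.d. sub-Gaussian initial states, the state-augmented charging game has closed-loop Nash equilibria, and all of them approach the same planner's solution in total variation. The MFG strategy describes them with an agent-averaged mean square error of order at most $N^{-2/3}$, and this order is attained at tariff steps. There, the aggregate load follows an Airy diffusion on scales that the limit game does not resolve.

The proofs use the bound on the price, the independent noise in each charger and the unconstrained linear-quadratic structure. They do not cover unbounded prices (including the uncapped affine price), common noise or hard constraints, and they do not show that the equilibrium is unique at fixed $N$.
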